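# Return-Time Conditions for Power Series Based Diffusion Hard Thresholding with Partial Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The existing guarantee for diffusion power series iterative hard thresholding (DiPSIHT) requires every node to have a restricted isometry constant (RIC) below $(\sqrt5-1)/2$, so that each node could recover the signal alone. We prove linear convergence and noise stability of the same algorithm when each node observes only some of the coordinates, or none. The network must be strongly connected, every coordinate must be observed somewhere, and each node must satisfy a restricted isometry bound $\delta$ relative to its own gains, which lie in $[0,1]$. For a $k$-sparse signal and thresholding level $K\ge k$, the condition is $\tau\delta\sqrt{k/K}<1-\delta^2$, where $\tau$ is defined by mean return times of the random walk on the network. The earlier condition is the case $\tau=1$, $K=k$. With unit gains, $\tau$ is at most the number of nodes $L$ on every doubly stochastic network, whatever its spectral gap. For $K=k\ge2$ the threshold is exact on a class of balanced configurations, and the order $1/L$ is necessary on a family of networks of maximum degree three.**

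***Index Terms*—Distributed sparse recovery, diffusion, hard thresholding, partial observations, return times.**

## I. Introduction

Consider $L$ nodes that seek a common $k$-sparse vector $\mathbf x\in\mathbb C^N$, where node $v$ holds

$$\mathbf y_v=\mathbf A_v\mathbf x+\mathbf e_v,\qquad \mathbf A_v\in\mathbb C^{m_v\times N}.\tag{1}$$

A sensor often responds only to nearby sources, and a relay measures nothing. In both cases $\mathbf A_v$ has zero columns, and the node cannot identify $\mathbf x$ without help.

For centralized iterative hard thresholding [1], Zhao and Luo [2] proved recovery when $\delta_{3K}<1/\eta_0$, where $\eta_0=(\sqrt5+1)/2$ is the tight thresholding constant of [2], [3]. Mukhopadhyay and Chakraborty [4] introduced the diffusion algorithm DiFIGHT and analyzed it through an inequality for the vector $\mathbf h^n$ of node errors. Shashank, Bapat and Chakraborty [5] added the power series step of [6] and obtained DiPSIHT. Their Theorem 1 rests on the recursion $\mathbf h^{n+1}\preceq\eta_0\mathbf C\boldsymbol\Omega\mathbf h^n+\text{noise}$, where $\mathbf C$ is the combination matrix and the diagonal matrix $\boldsymbol\Omega$ holds the local contraction factors. A node with a zero column has factor at least one. If every node has a zero column, this recursion is unstable on every network.

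Other algorithms work with conditions on the pooled data. They aggregate gradients over the whole network [7], exchange sensing matrices [8], or use $\ell_1$ projection and gradient tracking, with fast mixing or several communication rounds per iteration [9]. Uninformed agents and partial observations have been studied for diffusion LMS [10], [11].

We leave DiPSIHT unchanged. Our starting point is that thresholding transfers error from outside the true support to inside it, and never in the opposite direction. The losses of successive thresholding steps therefore add, whereas the recursion above multiplies them. The contributions are as follows.

(i) Theorem 1 proves convergence for arbitrary fields of view that cover the coordinates, under a weighted restricted isometry condition governed by return times. Its hypotheses are strictly weaker than those of [5, Theorem 1].

(ii) Theorem 2 gives a node-wise bound for scalar gains that contains the error bound of [5, Theorem 1]. It shows that one sufficiently well conditioned node can serve the whole network.

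(iii) Theorems 3 and 4 give lower bounds, both from the zero initialization. The first matches Theorem 1 for balanced configurations with $K=k\ge2$. The second matches it up to a constant factor on certain networks of maximum degree three.

## II. Problem Setup and Algorithm

### A. Notations

We write $(\mathbf u)_J$ for $\mathbf u$ with its entries outside $J$ set to zero. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the entrywise order by $\preceq$, and the spectral radius by $\operatorname{spr}$. The square $|\mathbf u|^2$ and quotients of vectors are entrywise. Fix $1\le k\le K\le N$ and a set $S\supseteq\operatorname{supp}(\mathbf x)$ with $|S|=k$ and complement $\overline S$. Put

$$s=2K+k,\qquad\sigma=\sqrt{k/K},\qquad\eta(t)=\frac{t+\sqrt{t^2+4}}2 .$$

Then $\eta(1)=\eta_0$, $\eta(t)^2=1+t\eta(t)$, and $\eta(t)<1+t$ for $t>0$.

### B. Network and Measurement Models

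Node $v$ gives weight $c_{vu}\ge0$ to node $u$, with $\sum_uc_{vu}=1$, as in the proofs of [5]. The matrix $\mathbf C=(c_{vu})$ is irreducible, and the graph may be directed. Let $\boldsymbol\pi$ be its stationary distribution, and let $\langle\mathbf a,\mathbf b\rangle=\sum_v\pi_va_vb_v$ on $\mathbb R^L$. The adjoint $\mathbf C^*$ has entries $c^*_{uv}=\pi_vc_{vu}/\pi_u$. It is also stochastic and irreducible, with stationary distribution $\boldsymbol\pi$.

Node $v$ uses a power series $q_v$ that converges and is nonnegative on the spectrum of $\mathbf A_v\mathbf A_v^H$. Set

$$\mathbf Z_v=q_v(\mathbf A_v\mathbf A_v^H)^{1/2},\qquad\mathbf B_v=\mathbf A_v^H\mathbf Z_v^2\mathbf A_v .$$

### C. The DiPSIHT Algorithm

From arbitrary $K$-sparse vectors $\mathbf x_v^0$, which are zero in [5], the algorithm computes

$$\boldsymbol\psi_u^{n+1}=\mathbf x_u^n+\mathbf A_u^H\mathbf Z_u^2(\mathbf y_u-\mathbf A_u\mathbf x_u^n),\qquad
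\mathbf x_v^{n+1}=\mathcal H_K\Big(\sum_uc_{vu}\boldsymbol\psi_u^{n+1}\Big).\tag{2}$$

The operator $\mathcal H_K$ keeps $K$ entries of largest modulus, with ties broken arbitrarily. Constant series give DiFIGHT for least squares.

## III. Preliminaries

**Definition 1 (Weighted restricted isometry).** Let $\mathbf D_v=\operatorname{diag}(d_{v1},\dots,d_{vN})$, with *gains* $d_{vi}\in[0,1]$. The network has weighted RIC at most $\delta$ if

$$(1-\delta)\,\mathbf u^H\mathbf D_v\mathbf u\le\mathbf u^H\mathbf B_v\mathbf u\le(1+\delta)\,\mathbf u^H\mathbf D_v\mathbf u\tag{3}$$

for all $v$ and all $s$-sparse $\mathbf u$. The *view* of node $v$ is $\mathcal R_v=\{i:d_{vi}>0\}$. Views may be empty, but we always assume that they cover $\{1,\dots,N\}$. We speak of *unit gains* if every $d_{vi}$ is $0$ or $1$.

For a coordinate $i$, let $\mathbf d_i=(d_{vi})_v\in\mathbb R^L$ and $\boldsymbol\Lambda_i=\mathbf C(\mathbf I-\operatorname{diag}\mathbf d_i)$. Since $\mathbf C$ is irreducible and $\mathbf d_i\ne\mathbf 0$, the Perron–Frobenius theorem gives $\operatorname{spr}(\boldsymbol\Lambda_i)<1$.

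**Definition 2 (Return times).** Let $\mathbf T_i=(T_{vi})_v$ and $\mathbf U_i=(U_{vi})_v$ solve

$$\mathbf T_i=\mathbf 1+\boldsymbol\Lambda_i\mathbf T_i,\qquad\mathbf U_i=\mathbf 1+\boldsymbol\Lambda_i^*\mathbf U_i,\tag{4}$$

where $\boldsymbol\Lambda_i^*=(\mathbf I-\operatorname{diag}\mathbf d_i)\mathbf C^*$. Define

$$\tau_+=\max_{v,\ i\in\mathcal R_v}T_{vi},\qquad
\tau_-=\max_{u:\mathcal R_u\ne\emptyset}\sum_vc^*_{uv}\max_{i\in\mathcal R_u}U_{vi},\qquad
\tau=\sqrt{\tau_+\tau_-}.$$

Let $\bar\tau$ be the largest of all the numbers $T_{vi}$ and $U_{vi}$. Thus $1\le\tau_\pm\le\bar\tau$.

With unit gains, $\tau_+$ is the largest mean time that the walk $\mathbf C$, started at an observer of some coordinate, takes to return to an observer of that coordinate. The number $\tau_-$ is an analogue for the reversed walk.

**Lemma 1.**

*(a) If all nonzero gains are at least $d$, then $\tau\le1/(d\min_v\pi_v)$.*

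*(b) If $\mathbf C\mathbf d_i\succeq p\mathbf 1$ and $\mathbf C^*\mathbf d_i\succeq p\mathbf 1$ for all $i$, with $p>0$, then $\tau\le\bar\tau\le1+1/p$.*

*(c) Call the configuration $p$-balanced if $\mathbf C\mathbf d_i=\mathbf C^*\mathbf d_i=p\mathbf 1$ for all $i$, and $\mathbf d_i=\mathbf d_j$ whenever $i$ and $j$ share a view. In that case $\tau=1/p$.*

*Proof.* Put $\mathbf T_i^*=\mathbf C^*\mathbf U_i$. By (4),

$$\mathbf T_i^*=\mathbf 1+\mathbf C^*(\mathbf I-\operatorname{diag}\mathbf d_i)\mathbf T_i^*,\qquad U_{vi}=1+(1-d_{vi})T^*_{vi}.$$

Pairing the equations for $\mathbf T_i$ and $\mathbf T_i^*$ with $\mathbf 1$ gives $\langle\mathbf d_i,\mathbf T_i\rangle=\langle\mathbf d_i,\mathbf T_i^*\rangle=1$, a form of Kac's formula [12].

(a) The formula gives $T_{vi}\le1/(d\pi_v)$ for $i\in\mathcal R_v$. Now fix $u$, and let $\mathbf U^\circ$ solve the second equation in (4) for the gain vector equal to $d$ at $u$ and zero elsewhere. Comparing Neumann series gives $\mathbf U_i\preceq\mathbf U^\circ$ for all $i\in\mathcal R_u$. The formula applied to this gain vector gives $[\mathbf C^*\mathbf U^\circ]_u=1/(d\pi_u)$.

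(b) The matrices in the equations for $\mathbf T_i$ and $\mathbf T_i^*$ have row sums at most $1-p$. Hence $\mathbf T_i,\mathbf T_i^*\preceq\mathbf 1/p$ and $U_{vi}\le1+1/p$.

(c) Here $\mathbf T_i=\mathbf T_i^*=\mathbf 1/p$, and $\mathbf U_i$ is the same for all $i\in\mathcal R_u$. □

The next lemma is the comparison underlying [3, Theorem 1] and [2, Lemma 2.1]. We keep its two error components separate.

**Lemma 2.** *Let $I$ be the set of $K$ indices kept by $\mathcal H_K(\mathbf w)$. Put $J=I\setminus S$ and $\mathbf r=(\mathbf w)_{S\setminus I}$. Then*

$$\mathcal H_K(\mathbf w)-\mathbf x=(\mathbf w-\mathbf x)_{S\cup J}-\mathbf r,\qquad\|\mathbf r\|\le\sigma\|(\mathbf w)_J\|.$$

*Proof.* The identity holds entry by entry. Let $l=|S\setminus I|\le k$, and assume $l\ge1$, since otherwise $\mathbf r=\mathbf 0$. We have $|J|=K-k+l$, and no discarded entry exceeds a kept entry in modulus. Thus $\|\mathbf r\|^2\le\frac l{K-k+l}\|(\mathbf w)_J\|^2\le\frac kK\|(\mathbf w)_J\|^2$. □

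**Lemma 3.** *Assume (3), and let $\mathbf z_u^n=\mathbf x_u^n-\mathbf x$. Then*

$$\boldsymbol\psi_u^{n+1}-\mathbf x=(\mathbf I-\mathbf D_u)\mathbf z_u^n+\mathbf D_u^{1/2}\mathbf g_u^n,$$

*where $\mathbf g_u^n$ is supported in $\mathcal R_u$ and, whenever $|J|\le K$,*

$$\|(\mathbf g_u^n)_{S\cup J}\|\le\delta\|\mathbf D_u^{1/2}\mathbf z_u^n\|+\sqrt{1+\delta}\,\|\mathbf Z_u\mathbf e_u\|.$$

*Proof.* By (3), the columns of $\mathbf Z_u\mathbf A_u$ outside $\mathcal R_u$ vanish. Hence $\mathbf Z_u\mathbf A_u=\boldsymbol\Phi\mathbf D_u^{1/2}$, where $\boldsymbol\Phi$ vanishes outside $\mathcal R_u$ and its remaining columns have ordinary RIC of order $s$ at most $\delta$. The identity holds with

$$\mathbf g_u^n=(\mathbf I-\boldsymbol\Phi^H\boldsymbol\Phi)\mathbf D_u^{1/2}\mathbf z_u^n+\boldsymbol\Phi^H\mathbf Z_u\mathbf e_u .$$

The set $\Gamma=(S\cup J\cup\operatorname{supp}\mathbf x_u^n)\cap\mathcal R_u$ has at most $s$ elements. The column submatrix $\boldsymbol\Phi_\Gamma$ therefore satisfies $\|\mathbf I-\boldsymbol\Phi_\Gamma^H\boldsymbol\Phi_\Gamma\|\le\delta$ and $\|\boldsymbol\Phi_\Gamma\|\le\sqrt{1+\delta}$, which gives the bound. □

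## IV. Convergence Analysis

### A. Notation

Write $h_v^n=\|\mathbf z_v^n\|$ and $\mathbf h^n=(h_v^n)_v$. The errors in coordinate $i$ form the vector $\mathbf z_{\cdot i}^n=(z_{vi}^n)_v\in\mathbb C^L$. The network error $E_n$ and the noise level $\varepsilon$ are given by

$$E_n^2=\sum_v\pi_v(h_v^n)^2,\qquad\varepsilon^2=(1+\delta)\sum_v\pi_v\|\mathbf Z_v\mathbf e_v\|^2 .$$

### B. Convergence with Partial Observations

**Theorem 1.** *Let $\mathbf C$ be stochastic and irreducible, let the views cover all coordinates, and let (3) hold. Suppose that*

$$\tau\delta\sqrt{k/K}<1-\delta^2,\tag{5}$$

*or equivalently that $\chi:=\eta\delta<1$, where $\eta=\eta(\sigma\tau)$. Then for every $k$-sparse $\mathbf x$ and all $K$-sparse initial vectors, the iterates (2) satisfy*

$$E_n\le2\eta\bar\tau\Big(1-\frac{1-\chi}{2\bar\tau}\Big)^{n/2}E_0+\frac{3\eta\bar\tau}{1-\chi}\,\varepsilon .\tag{6}$$

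*In particular, without noise every node converges linearly to $\mathbf x$.*

*Proof.* Put $\theta=\sigma\tau$. The two forms of the condition agree because $1/\eta$ is the positive root of $t^2+\theta t-1$. Set

$$\varrho=\frac2{1+\chi}\in(1,2],\qquad\gamma=1-\frac{\varrho-1}{\varrho\bar\tau}=1-\frac{1-\chi}{2\bar\tau}.$$

**Step 1 (Error recursion).** Let $J_v$ and $\mathbf r_v$ be given by Lemma 2 for the step that produces $\mathbf x_v^{n+1}$. By Lemma 3, the error before thresholding is

$$w_{vi}=\sum_uc_{vu}\big[(1-d_{ui})z_{ui}^n+\sqrt{d_{ui}}\,g_{ui}^n\big].$$

Lemma 2 then gives

$$z_{vi}^{n+1}=\begin{cases}w_{vi}-r_{vi},&i\in S,\\ 1_{\{i\in J_v\}}w_{vi},&i\notin S,\end{cases}\qquad
\|\mathbf r_v\|\le\sigma\|(\mathbf z_v^{n+1})_{\overline S}\|.\tag{7}$$

Define

$$\alpha_n^2=\sum_u\pi_u\|(\mathbf g_u^n)_S\|^2,\quad
\beta_n^2=\sum_u\pi_u\max_{J\subseteq\overline S,\,|J|\le K}\|(\mathbf g_u^n)_J\|^2,\quad
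Y_n^2=\sum_i\langle\mathbf d_i,|\mathbf z_{\cdot i}^n|^2\rangle .$$

Lemma 3 and Minkowski's inequality yield

$$\alpha_n^2+\beta_n^2\le(\delta Y_n+\varepsilon)^2.\tag{8}$$

Since $\sum_uc_{vu}[(1-d_{ui})+d_{ui}]=1$, the Cauchy–Schwarz inequality gives, for any $\boldsymbol\zeta\in\mathbb C^L$,

$$\Big|\sum_uc_{vu}\big[(1-d_{ui})\zeta_u+\sqrt{d_{ui}}\,g^n_{ui}\big]\Big|^2\le\big[\boldsymbol\Lambda_i|\boldsymbol\zeta|^2\big]_v+\sum_uc_{vu}|g^n_{ui}|^2.\tag{9}$$

**Step 2 (Weights).** For $\mathbf f\in\mathbb R^L$, stationarity and (4) give

$$\langle\mathbf 1,\boldsymbol\Lambda_i\mathbf f\rangle=\langle\mathbf 1-\mathbf d_i,\mathbf f\rangle,\qquad
\langle\mathbf U_i,\boldsymbol\Lambda_i\mathbf f\rangle=\langle\mathbf U_i-\mathbf 1,\mathbf f\rangle .$$

Let $\mathbf a_i=\mathbf 1+(\varrho-1)\mathbf U_i/\bar\tau$ and $\mathbf b_i=\varrho\mathbf U_i-\mathbf 1$. Their entries lie in $[1,\varrho]$ and $[0,\varrho\bar\tau]$, respectively. For $\mathbf f\succeq\mathbf 0$ it follows that

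$$\langle\mathbf a_i,\boldsymbol\Lambda_i\mathbf f\rangle=\big\langle\mathbf a_i-\mathbf d_i-\tfrac{\varrho-1}{\bar\tau}\mathbf 1,\mathbf f\big\rangle\le\gamma\langle\mathbf a_i,\mathbf f\rangle-\langle\mathbf d_i,\mathbf f\rangle,\tag{10}$$

$$\langle\mathbf b_i+\mathbf 1,\boldsymbol\Lambda_i\mathbf f\rangle=\langle\mathbf b_i-(\varrho-1)\mathbf 1,\mathbf f\rangle\le\gamma\langle\mathbf b_i,\mathbf f\rangle.\tag{11}$$

**Step 3 (Outside the support).** For $i\notin S$, (7) and (9) give

$$|\mathbf z_{\cdot i}^{n+1}|^2\preceq\boldsymbol\Lambda_i|\mathbf z_{\cdot i}^n|^2+\boldsymbol\xi_i,\qquad
\xi_{vi}=1_{\{i\in J_v\}}\sum_uc_{vu}|g_{ui}^n|^2 .$$

Because $\mathbf g_u^n$ is supported in $\mathcal R_u$ and $|J_v|\le K$,

$$\sum_{i\notin S}\langle\mathbf U_i,\boldsymbol\xi_i\rangle
=\sum_u\pi_u\sum_vc_{uv}^*\sum_{i\in J_v\cap\mathcal R_u}U_{vi}|g_{ui}^n|^2\le\tau_-\beta_n^2 .$$

In the same way, $\sum_{i\notin S}\langle\mathbf 1,\boldsymbol\xi_i\rangle\le\beta_n^2$. Define

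$$X_n=\sum_{i\notin S}\langle\mathbf a_i,|\mathbf z_{\cdot i}^n|^2\rangle,\quad
W_n=\sum_{i\notin S}\langle\mathbf b_i,|\mathbf z_{\cdot i}^n|^2\rangle,\quad
F_n=\sum_{i\notin S}\langle\mathbf 1,|\mathbf z_{\cdot i}^n|^2\rangle .$$

From (10) and (11),

$$X_{n+1}\le\gamma X_n-\sum_{i\notin S}\langle\mathbf d_i,|\mathbf z_{\cdot i}^n|^2\rangle+\varrho\beta_n^2,\tag{12}$$

$$W_{n+1}+F_{n+1}\le\gamma W_n+\varrho\tau_-\beta_n^2.\tag{13}$$

**Step 4 (On the support).** For $i\in S$, we isolate the error caused by discarded entries. Set

$$\check{\mathbf z}_i^0=\mathbf 0,\qquad\check{\mathbf z}_i^{n+1}=\boldsymbol\Lambda_i\check{\mathbf z}_i^n-\mathbf r_{\cdot i},\qquad\hat{\mathbf z}_i^n=\mathbf z_{\cdot i}^n-\check{\mathbf z}_i^n .$$

The vector $\hat{\mathbf z}_i^n$ obeys the first line of (7) with the same $\mathbf g_u^n$ and without $r_{vi}$. Let $P_n=\sum_{i\in S}\langle\mathbf a_i,|\hat{\mathbf z}_i^n|^2\rangle$. By (9) and (10),

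$$P_{n+1}\le\gamma P_n-\sum_{i\in S}\langle\mathbf d_i,|\hat{\mathbf z}_i^n|^2\rangle+\varrho\alpha_n^2.\tag{14}$$

Since $T_{vi}=\sum_u[\boldsymbol\Lambda_i]_{vu}T_{ui}+1$, the Cauchy–Schwarz inequality also gives

$$|\check{\mathbf z}_i^{n+1}|^2/\mathbf T_i\preceq\boldsymbol\Lambda_i\big(|\check{\mathbf z}_i^n|^2/\mathbf T_i\big)+|\mathbf r_{\cdot i}|^2 .$$

Let $Q_n=\sum_{i\in S}\langle\mathbf a_i,|\check{\mathbf z}_i^n|^2/\mathbf T_i\rangle$. We use (10), the bound on $\mathbf r_v$ in (7), and the fact that $T_{vi}\le\tau_+$ whenever $d_{vi}>0$. This yields

$$Q_{n+1}\le\gamma Q_n-\frac1{\tau_+}\sum_{i\in S}\langle\mathbf d_i,|\check{\mathbf z}_i^n|^2\rangle+\varrho\sigma^2F_{n+1}.\tag{15}$$

**Step 5 (Lyapunov function).** Since $\eta^{-2}+\theta/\eta=1$, all complex numbers $\hat z,\check z$ satisfy

$$|\hat z+\check z|^2\le\eta^2|\hat z|^2+(\eta/\theta)|\check z|^2.\tag{16}$$

Define

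$$V_n=\eta^2P_n+\frac{\eta\tau_+}\theta\big(Q_n+\varrho\sigma^2W_n\big)+X_n .$$

Add (12)–(15) with these weights. The terms in $F_{n+1}$ cancel. By (16), the subtracted terms total at least $Y_n^2$. The coefficient of $\alpha_n^2$ is $\varrho\eta^2$. Since $\sigma^2\tau_+\tau_-=\theta^2$, the coefficient of $\beta_n^2$ is $\varrho+\varrho^2\eta\theta\le\varrho^2\eta^2$. Thus (8) gives

$$V_{n+1}\le\gamma V_n-Y_n^2+\varrho^2\eta^2(\delta Y_n+\varepsilon)^2 .$$

We have $\varrho\eta\delta=\varrho\chi<1$, so maximizing over $Y_n$ gives

$$V_{n+1}-\gamma V_n\le\frac{\varrho^2\eta^2\varepsilon^2}{1-\varrho^2\chi^2}=\frac{4\eta^2\varepsilon^2}{(1-\chi)(1+3\chi)}.$$

Consequently $V_n\le\gamma^nV_0+8\bar\tau\eta^2\varepsilon^2/(1-\chi)^2$.

By (16), $E_n^2\le\eta^2P_n+(\eta/\theta)\bar\tau Q_n+X_n\le\bar\tau V_n$. Also $Q_0=0$, so

$$V_0\le\max\big\{\varrho\eta^2,\ \varrho+\varrho^2\eta\theta\bar\tau/\tau_-\big\}E_0^2\le4\bar\tau\eta^2E_0^2 .$$

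Combining these three bounds and taking square roots proves (6). □

**Special cases.**

(i) *Full views.* The hypotheses of [5, Theorem 1] imply (3) with $k=K$, $\mathbf D_v=\mathbf I$ and $\delta<1/\eta_0$, by [5, Lemma 3]. Here $\tau=1$, so (5) holds.

(ii) *Arbitrary views.* With unit gains and doubly stochastic $\mathbf C$, Lemma 1(a) gives $\tau\le L$. Hence $\delta\le1/(L+1)$ suffices for every topology and every covering family of views.

(iii) *Locally covered coordinates.* Under Lemma 1(b), $\delta\le p/(1+2p)$ suffices, and the constants in (6) are bounded independently of $L$. For example, take unit gains, $q_v\equiv1$, and independent $\mathcal N(0,1/m_v)$ entries on each view. By [13, Theorem 9.2] and a union bound, $O\big(p^{-2}[K\log(eN/K)+\log(2L/\nu)]\big)$ rows per sensing node suffice with probability at least $1-\nu$.

(iv) *Nonconstant series.* Suppose that the Gram matrix of the nonzero columns of each $\mathbf A_v$ has spectrum in $[\lambda_v,\kappa\lambda_v]$, with $\lambda_v>0$ and $\kappa>1$. Choose $1-tq_v(t)$ to be the Chebyshev polynomial of degree $r$ for this interval, normalized to one at zero. Then (3) holds with unit gains and $\delta\le2e^{-2r/\sqrt\kappa}$. In the setting of (ii), any $r\ge\frac12\sqrt\kappa\ln(2L+2)$ therefore suffices. For such $r$, the polynomial $q_v$ is positive on the interval and at zero, as required.

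### C. Node-Wise Bounds

For scalar gains we can allow a different constant at each node. No lower isometry bound is imposed on any particular node.

**Theorem 2.** *Let $\mathbf C$ be stochastic and irreducible. Choose $d_1,\dots,d_L\in[0,1]$, not all zero. Let $\omega_v$ be the largest norm of a principal submatrix of $\mathbf B_v-d_v\mathbf I$ of order at most $s$, and let $\boldsymbol\Omega=\operatorname{diag}(\omega_v)$. Let $\boldsymbol\epsilon$ have entries $\epsilon_v=\max_{|\Gamma|\le K+k}\|(\mathbf A_v^H\mathbf Z_v^2\mathbf e_v)_\Gamma\|$. Put*

$$\boldsymbol\Lambda=\mathbf C\operatorname{diag}(1-d_v),\qquad\mathbf M=\sum_{t\ge1}\eta(\sigma t)\boldsymbol\Lambda^{t-1}\mathbf C .$$

*If $\operatorname{spr}(\mathbf M\boldsymbol\Omega)<1$, then there are $\lambda\in(0,1)$ and $\mathbf w\in\mathbb R^L$ such that, for all $n$,*

$$\mathbf h^n\preceq(\mathbf I-\mathbf M\boldsymbol\Omega)^{-1}\mathbf M\boldsymbol\epsilon+\lambda^n\mathbf w.\tag{17}$$

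*Proof.* **Step 1.** Write $\boldsymbol\psi_u^{n+1}-\mathbf x=(1-d_u)\mathbf z_u^n+\mathbf f_u^n$. Then $\|(\mathbf f_u^n)_{S\cup J}\|\le\omega_uh_u^n+\epsilon_u$ whenever $|J|\le K$. With $J_v$ as before, define

$$\mathbf p_v^n=\begin{pmatrix}\|(\mathbf z_v^n)_S\|\\ \|(\mathbf z_v^n)_{\overline S}\|\end{pmatrix},\qquad
\boldsymbol\xi_v^n=\sum_uc_{vu}\begin{pmatrix}\|(\mathbf f_u^n)_S\|\\ \|(\mathbf f_u^n)_{J_v}\|\end{pmatrix},\qquad
\boldsymbol\Sigma=\begin{pmatrix}1&\sigma\\0&1\end{pmatrix}.$$

Lemma 2 and the triangle inequality give

$$\mathbf p_v^{n+1}\preceq\boldsymbol\Sigma\Big(\sum_u\Lambda_{vu}\mathbf p_u^n+\boldsymbol\xi_v^n\Big),\qquad\|\boldsymbol\xi_v^n\|\le[\mathbf C(\boldsymbol\Omega\mathbf h^n+\boldsymbol\epsilon)]_v .$$

The matrix $\boldsymbol\Sigma^t$ has unit diagonal and upper right entry $\sigma t$, so its norm is $\eta(\sigma t)$. Iterating the recursion before taking norms gives

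$$\mathbf h^n\preceq\eta(\sigma n)\boldsymbol\Lambda^n\mathbf h^0+\sum_{t=1}^n\eta(\sigma t)\boldsymbol\Lambda^{t-1}\mathbf C(\boldsymbol\Omega\mathbf h^{n-t}+\boldsymbol\epsilon).\tag{18}$$

**Step 2.** The series $\mathbf M_\lambda=\sum_{t\ge1}\lambda^{-t}\eta(\sigma t)\boldsymbol\Lambda^{t-1}\mathbf C$ converges and is continuous for $\lambda>\operatorname{spr}(\boldsymbol\Lambda)$. Choose $\lambda\in(\operatorname{spr}\boldsymbol\Lambda,1)$ with $\operatorname{spr}(\mathbf M_\lambda\boldsymbol\Omega)<1$. Choose $\mathbf b$ with $\mathbf b\succeq\lambda^{-n}\eta(\sigma n)\boldsymbol\Lambda^n\mathbf h^0$ for all $n\ge0$. Put $\mathbf w=(\mathbf I-\mathbf M_\lambda\boldsymbol\Omega)^{-1}\mathbf b$, and let $\mathbf h^\infty$ be the first term on the right of (17).

Then $\mathbf h^0\preceq\mathbf b\preceq\mathbf w$. If (17) holds before time $n$, (18) gives

$$\mathbf h^n\preceq\mathbf M(\boldsymbol\Omega\mathbf h^\infty+\boldsymbol\epsilon)+\lambda^n(\mathbf b+\mathbf M_\lambda\boldsymbol\Omega\mathbf w)=\mathbf h^\infty+\lambda^n\mathbf w .$$

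This completes the induction. □

Taking $d_v=1$ and $k=K$ gives $\mathbf M=\eta_0\mathbf C$. Together with [5, Lemmas 2 and 3], (17) then yields the error bound of [5, Theorem 1].

Now suppose that only node $u$ measures, and take $d_u=1$ and all other $d_v=0$. Then $\operatorname{spr}(\mathbf M\boldsymbol\Omega)=\omega_uM_{uu}$. The number $M_{uu}$ is the mean of $\eta(\sigma t)$ over the first return time $t$ to $u$, so $M_{uu}\le1+\sigma/\pi_u$. Hence

$$\omega_u<\frac{\pi_u}{\pi_u+\sigma}$$

is sufficient. By continuity it remains sufficient when the other nodes have arbitrary matrices, provided that their series are scaled by a small enough positive factor.

In this single-sensor case with symmetric $\mathbf C$, the iteration matrix of [5] has spectral radius at least $\eta_0(L-2)/(L-1)$, even for a perfect sensor. This follows from the Rayleigh quotient of $\mathbf 1$ on the other $L-1$ nodes. That matrix is thus unstable for all $L\ge4$.

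## V. Sharpness Results

Both constructions are noiseless, use $q_v\equiv1$, and start from $\mathbf x_v^0=\mathbf 0$. Neither depends on how ties are broken. They trap the iterates on a wrong support, the mechanism studied for centralized thresholding in [14].

### A. Balanced Configurations

**Theorem 3.** *Fix a $p$-balanced configuration, so that $\tau=1/p$. Let $2\le k\le K$, and suppose that some view has at least $K+k-1$ coordinates. If $\delta\in(0,1)$ and*

$$\tau\delta\sqrt{(k-1)/(K-1)}>1-\delta^2,\tag{19}$$

*then there are matrices satisfying (3) and a $k$-sparse $\mathbf x$ such that $\|\mathbf x_v^n-\mathbf x\|\ge1$ for all $v$ and $n$.*

*Proof.* Inside that view choose disjoint sets of sizes $1$, $k-1$ and $K-1$. Let $\mathbf u_0$, $\mathbf a$ and $\mathbf b$ be their indicator vectors, normalized to unit length. By (19), there is $\epsilon\in(0,\delta)$ with

$$\frac{p(1-\delta^2)}{\sqrt{k-1}}<\min\Big\{\frac{\sqrt{\delta^2-\epsilon^2}}{\sqrt{K-1}},\ \frac1\epsilon-\epsilon\Big\}.\tag{20}$$

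Set

$$\mathbf w=\sqrt{\delta^2-\epsilon^2}\,\mathbf b-\epsilon\mathbf u_0,\qquad
\mathbf G=\mathbf I+\mathbf a\mathbf w^T+\mathbf w\mathbf a^T,\qquad
\mathbf A_v=\mathbf G^{1/2}\mathbf D_v^{1/2}.$$

Since $\|\mathbf G-\mathbf I\|=\delta$, condition (3) holds. Each $\mathbf D_v$ is scalar on the chosen coordinates. Hence $\mathbf B_v=\mathbf D_v\mathbf G$ and $\sum_uc_{vu}\mathbf B_u=p\mathbf G$.

Let $\mathbf x=\mathbf a+\mathbf u_0/\epsilon$ and $\tilde{\mathbf x}=\mathbf w+\mathbf u_0/\epsilon$. Direct multiplication gives

$$\mathbf G\mathbf x=\tilde{\mathbf x},\qquad\mathbf G\tilde{\mathbf x}=\tilde{\mathbf x}-(1-\delta^2)\mathbf a .$$

Suppose that every node holds $t\tilde{\mathbf x}$ for some $t\in[0,1]$, as is the case initially. The next vector to be thresholded is then

$$t\tilde{\mathbf x}+p\mathbf G(\mathbf x-t\tilde{\mathbf x})=t'\tilde{\mathbf x}+pt(1-\delta^2)\mathbf a,\qquad t'=t+p(1-t)\in[t,1].$$

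The vector $\tilde{\mathbf x}$ has exactly $K$ nonzero entries. By (20), $\mathcal H_K$ returns $t'\tilde{\mathbf x}$. All iterates therefore vanish on the support of $\mathbf a$, and their error is at least $\|\mathbf a\|=1$. □

The iterates never leave the chosen coordinates. For large $N$, the identity block of $\mathbf G^{1/2}$ may therefore be replaced by a wide matrix with RIC at most $\delta$, which makes the example underdetermined.

For $K=k\ge2$, Theorems 1 and 3 show that the critical weighted RIC of each such configuration is exactly

$$\delta^\star=\frac{\sqrt{\tau^2+4}-\tau}2 .$$

This covers every irreducible network with $\mathbf D_v=p\mathbf I$. It also covers the complete graph with weights $1/L$, unit gains and disjoint views, where $\tau=L$. A third example is a ring with weights $1/3$, length divisible by three, unit gains and three disjoint views assigned periodically. There each view can be a third of the coordinates, and $\delta^\star=(\sqrt{13}-3)/2\approx0.303$ for every length.

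### B. Networks of Bounded Degree

On the complete graph, the order $1/L$ could be attributed to the small weights. The next result shows that it also occurs with weights bounded below.

**Theorem 4.** *Let $\ell\ge7$, $L=2^{\ell+2}-2$ and $K=k=3$. There is a connected symmetric network on $L$ nodes, with maximum degree three, nonzero weights at least $1/4$, unit gains and covering views, on which DiPSIHT fails to recover some signal with weighted RIC $40/(L+2)$.*

*Proof.* **Step 1 (Construction).** Take two complete binary trees of depth $\ell$ and join corresponding leaves. Give every edge weight $1/4$ and put the remaining weight on self-loops. Roots and leaves then have self-weight $1/2$.

Let $N=4$, $\mu=8\cdot2^{-\ell}$, $\epsilon=6\cdot2^{-\ell}$ and $\mathbf x=(1,1,8/\epsilon,0)^T$. Only the roots measure. The root of tree $b\in\{1,2\}$ has view $\{b,3,4\}$, and its Gram matrix on this view is

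$$\begin{pmatrix}1&0&\mu\\0&1&\epsilon\\ \mu&\epsilon&1\end{pmatrix}.$$

Thus $\delta=\sqrt{\mu^2+\epsilon^2}=40/(L+2)$. A root with current estimate $\mathbf u$ sends

$$\psi_b=1-\mu u_4,\qquad\psi_3=x_3-\epsilon u_4,\qquad\psi_4=\mu(1-u_b)+\epsilon(x_3-u_3).\tag{21}$$

Consider the auxiliary iteration in which $\mathcal H_3$ is replaced by deletion of coordinate $2$ in tree $1$ and of coordinate $1$ in tree $2$. Its error is always at least one. We show that it coincides with DiPSIHT.

**Step 2 (Walk representation).** In the auxiliary iteration, a retained entry $x_{vi}^n$ is an expectation over the walk $\mathbf C$ started at $v$. If the first visit to a root at a positive time occurs at step $t\le n$, the walk collects the value sent by that root in iteration $n-t+1$. Otherwise it collects zero. For coordinate $b$ in tree $b$, it also collects zero if it crosses to the other tree first.

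This representation and (21) show by induction that

$$0\le\psi_b\le1,\qquad1\le\psi_3\le x_3,\qquad0\le\psi_4\le9,$$

because $9\mu\le1$ and $x_3-9\epsilon\ge1$.

The function equal to $2^{-j}$ at depth $j$ of tree $b$, and to zero on the other tree, is harmonic at the non-root nodes of tree $b$. It is therefore the probability of reaching the root before crossing. In particular, a walk from the root crosses before returning with probability $1/4$.

**Step 3 (Values at a leaf).** Let $\phi_n$ be the probability that a walk from a leaf visits a root within $n$ steps. A walk from a root reaches a leaf before returning with probability at least $1/4$. By the strong Markov property, it avoids both roots during steps $1,\dots,n$ with probability at least $(1-\phi_n)/4$.

Up to time $n$, the estimate at a root thus satisfies $u_b\le3/4$ and $x_3-u_3\ge x_3(1-\phi_n)/4$. By (21), $\psi_4\ge\mu/4+2(1-\phi_n)$. At a leaf $v$ of tree $b$ we obtain

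$$x_{vb}^n\le\min\{\phi_n,2^{-\ell}\},\qquad x_{v3}^n\ge\phi_n,\qquad
x_{v4}^n\ge\phi_n\big[\mu/4+2(1-\phi_n)\big]\ge\min\{\phi_n,2^{-\ell}\}.$$

The last inequality follows by treating $\phi_n\le1/2$ and $\phi_n>1/2$ separately.

**Step 4 (Thresholding).** The deleted entry can be nonzero only at a leaf $v$. By the symmetry between the trees, it equals $x_{vb}^n/4$ there. By Step 3, nonnegativity and the self-weight $1/2$, each of the three retained entries is at least $x_{vb}^n/2$. The deleted entry is therefore zero or strictly the smallest, and $\mathcal H_3$ gives the same result as the deletion. □

On the same networks, Theorem 1 guarantees recovery for $\delta\le1/(L+1)$. Their critical weighted RIC is therefore of order $1/L$.

We do not claim that (5) is necessary for every unbalanced configuration, and we do not treat equality in (5). Theorem 1 requires each node to be well conditioned on sparse vectors within its own view, so it does not replace the pooled-data guarantees available for other algorithms [7]–[9]. The pursuit variant DiPSHTP of [5] is not analyzed here.

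## References

[1] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, pp. 265–274, 2009.

[2] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," *Sci. China Math.*, vol. 66, no. 5, pp. 1123–1140, 2023; arXiv:2007.01451.

[3] J. Shen and P. Li, "A tight bound of hard thresholding," *J. Mach. Learn. Res.*, vol. 18, no. 208, pp. 1–42, 2018.

[4] S. Mukhopadhyay and M. Chakraborty, "Deterministic and randomized diffusion based iterative generalized hard thresholding (DiFIGHT) for distributed recovery of sparse signals," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 8, pp. 25–36, 2022.

[5] Shashank S, K. A. Bapat, and M. Chakraborty, "Power series based iterative algorithms for distributed sparse recovery," manuscript.

[6] K. A. Bapat and M. Chakraborty, "Power series based hard thresholding algorithms for sparse signal recovery," *IEEE Signal Process. Lett.*, vol. 32, pp. 2474–2478, 2025.

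[7] S. Patterson, Y. C. Eldar, and I. Keidar, "Distributed compressed sensing for static and time-varying networks," *IEEE Trans. Signal Process.*, vol. 62, no. 19, pp. 4931–4946, 2014.

[8] S. Chouvardas, G. Mileounis, N. Kalouptsidis, and S. Theodoridis, "Greedy sparsity-promoting algorithms for distributed learning," *IEEE Trans. Signal Process.*, vol. 63, no. 6, pp. 1419–1432, 2015.

[9] M. Maros, G. Scutari, Y. Sun, and G. Cheng, "Decentralized sparse linear regression via gradient-tracking," arXiv:2201.08507.

[10] S.-Y. Tu and A. H. Sayed, "On the influence of informed agents on learning and adaptation over networks," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[11] "Distributed estimation with partially accessible information: An IMAT approach to LMS diffusion," arXiv:2310.09970, 2023.

[12] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, pp. 1002–1010, 1947.

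[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[14] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.
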